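# MACHINE SEQUENCING: RANDOM ROUTES AND THE MACHINE-LOAD BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No schedule for a job shop is shorter than the load of its busiest machine. Taillard conjectured that, for $n$ random jobs on $m$ machines, this bound is attained with probability tending to one as $n/m\to\infty$. This is known for fixed $m$. We show that the conjecture is false when $m$ is allowed to grow, and that a polylogarithmic correction is both necessary and sufficient. Section 2 describes the model: routes are independent uniform permutations, and processing times are independent, identically distributed, positive, bounded and nonconstant. Sections 3 and 4 show that, for every fixed ratio $n/m\ge1$, the optimum exceeds the bound by a constant factor. The bound is still missed when $m\le n\le c\,m(\log n)^{1/2}/(\log\log n)^3$. Sections 5 and 6 give a randomized algorithm which attains the bound exactly, in $O(nm\log n)$ arithmetic operations, when $n\ge C\,m(\log n)^3$. These statements hold with probability tending to one as $n\to\infty$.

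## 1. INTRODUCTION

The difficulty of machine sequencing depends strongly on the shape of the shop. Random problems with about as many jobs as machines are hard to solve, while those with many more jobs than machines tend to be easy [10]. For the latter, one usually finds a schedule whose length equals the largest machine load, and its optimality is then evident.

Balas [2] treated the problem as that of finding a minimaximal path in a disjunctive graph, with the aim of solving large instances exactly. Shops with random routes are reviewed by Day and Hottenstein [4], and the random model used here is the one behind Taillard's benchmark problems [11]. On the basis of experiments, Taillard [12] conjectured that the optimum equals the largest machine load with probability tending to one as $n/m\to\infty$. Streeter and Smith [10, Corollary 2] proved this for fixed $m$.

Two kinds of worst-case results are related. Vector summation methods [9] give job shop schedules exceeding the largest load by at most a polynomial in $m$ times the longest processing time. They do not give equality. In the open shop, where the scheduler may choose the routes, equality does hold once the largest load is at least $23m$ times the longest processing time [3].

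In this paper we let $m$ grow with $n$. We prove that no constant ratio $n/m$ is enough, even asymptotically, and that a slowly growing ratio does not give equality. We also prove that a ratio of order $(\log n)^3$ does give equality. Thus random routes are as good as freely chosen routes up to a power of a logarithm, and some such power is unavoidable.

Both proofs consider many time scales. To even out the machine loads at one scale, the jobs must change speed, and a job can accommodate only a limited amount of such change. A similar accumulation over scales occurs in the matching theorem of Ajtai, Komlós and Tusnády [1]. Our lower bound uses chaining [5]. Our algorithm uses random delays at successive scales, as do Leighton, Maggs and Rao [7], and feedback from the current discrepancy, as do Dwivedi et al. [6]. Its main device is to choose a single delay so that it corrects many machines at once. This is done with a Riesz product of the kind used by Salem and Zygmund [8].

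## 2. PROBLEM FORMULATION

A *job* is a sequence of operations on distinct machines, and the order of this sequence is its *route*. Each operation has a processing time in $(0,1]$. Operations may not be interrupted, a machine performs one operation at a time, and each operation must be finished before the next one of its job starts.

Let $v^*$ be the least time in which all jobs can be finished. In the terms of [2], this is the length of a minimaximal path. The *load* of a machine is the total time of its operations. If $L$ is the largest load, then $v^*\ge L$.

Fix a distribution $G$ on $(0,1]$ with mean $\mu$ and positive variance. In the *random $n\times m$ shop*, each of $n$ jobs visits all $m$ machines. The route $\pi_j$ of job $j$ is a uniform permutation, and the time $p_{jk}$ of its $k$th operation has distribution $G$. All these variables are independent. "With high probability" means with probability tending to one as $n\to\infty$.

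**THEOREM 1:** There is a constant $C_1$, depending only on $G$, with the following property. Let $m=m(n)\le n$, put $\rho=n/m$ and

$$\varepsilon=\exp\{-C_1\rho^2(1+\log\rho)^6\},\tag{1}$$

and suppose that $\varepsilon\ge n^{-1/4}$. Then, with high probability, the random $n\times m$ shop has $v^*\ge(1+\varepsilon)L$. The same holds with $L$ replaced by the larger of $L$ and the length of the longest job.

**THEOREM 2:** There is an absolute constant $C_2$ with the following property. Consider a shop with $N\ge2$ operations, at most $r$ of them in any job, and arbitrary fixed processing times in $(0,1]$. Let the operations of each job be put in uniformly random order, independently for different jobs. If

$$L\ge C_2\,r(\log N)^3,\tag{2}$$

then the randomized algorithm of section 5 finds a schedule of length $L$ with probability at least $1-1/N$. It uses polynomially many arithmetic operations, and $O(N\log N)$ of them if every job visits every machine.

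**COROLLARY:** There are $c,C>0$, depending only on $G$, such that in the random $n\times m$ shop, as $n\to\infty$,

$$P(v^*=L)\to\begin{cases}0&\text{if }\ 1\le n/m\le c(\log n)^{1/2}/(\log\log n)^3,\\[2pt] 1&\text{if }\ n/m\ge C(\log n)^3.\end{cases}$$

**PROOF:** In the first case $\varepsilon\ge n^{-1/4}$ for large $n$, and Theorem 1 applies. In the second case $L\ge\mu n/2$ with high probability. Condition on the time that each job needs on each machine, and apply Theorem 2 with $r=m$ and $N=nm\le n^2$. Q.E.D.

The randomness of the routes is essential in Theorem 2: with unit times and a common route, $v^*=L+m-1$. The factor $r$ in (2) is also needed, since a single job may take time $r$.

We shall use the standard inequalities of Hoeffding, Azuma, Bernstein, Pinsker and Berry–Esseen.

## 3. A CLASS OF PARTITIONS

In this section and the next, we assume the hypotheses of Theorem 1 and take $n$ large. The letter $C$ denotes constants depending only on $G$. Let $\eta<\min(\mu,1/4)$ be a positive constant, to be fixed in section 4. The constants $C$ do not depend on $\eta$. Put

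$$\lambda=1+\log\rho,\qquad \delta=\frac{\eta}{\rho\lambda^2},\qquad T=(1+2\varepsilon)\mu n,$$

and let $R=2^b$ be the least power of two with $R\ge\rho\lambda^2/\sqrt\eta$. Both $b+1$ and $\log(1/\delta)$ are at most $C\lambda\log(1/\eta)$. Hence

$$\delta R\le2\sqrt\eta,\qquad (b+1)\sqrt{\delta\rho}+\frac{\rho\log(1/\delta)}{R}\le C\sqrt\eta\,\log(1/\eta).\tag{3}$$

For a power of two $A$, write $g=m/A$ and $\gamma=T/A$. Call $A$ *admissible* if $A\ge R$, $g\ge1/\delta$ and $\gamma\le1/\varepsilon$. In that case

$$\gamma\ge\mu/\eta,\qquad nm\le mA\gamma/\mu.\tag{4}$$

A *partition* $K$ of order $A$ is an array of integers

$$0=k_j(0)\le k_j(1)\le\dots\le k_j(A)=m,\qquad j=1,\dots,n.$$

It assigns the $k$th operation of job $j$ to *period* $a$ if $k_j(a-1)<k\le k_j(a)$. Put $\|K-K'\|=\sum_{j,a}|k_j(a)-k'_j(a)|$. At most $\|K-K'\|$ operations are assigned to different periods by $K$ and $K'$.

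Let $g_{ja}=k_j(a)-k_j(a-1)$. Divide the periods into consecutive groups of $R$, and let $\bar g_{ja}$ be the average of $g_{ja'}$ over the group containing $a$. We call $K$ *smooth* if

$$\sum_{j,a}|g_{ja}-\bar g_{ja}|\le\delta nm.\tag{5}$$

This property does not involve the random data.

The operations of machine $i$ assigned to period $a$ form the *cell* $(i,a)$. Let $X_{ia}(K)$ be their total time. We call $K$ *balanced* if

$$X_{ia}\le\gamma+1\ \text{ for all } i,a,\qquad \sum_{i,a}(\gamma+1-X_{ia})\le4mA.\tag{6}$$

**LEMMA 1:** Let $C_1$ be large enough in terms of $G$ and $\eta$. With high probability, if $v^*\le T$ then there is a smooth balanced partition of admissible order.

**PROOF:** Let $A_0$ be the largest power of two with $m/A_0\ge1/\delta$, and put $\gamma_0=T/A_0$. Then $1\le\gamma_0\le6\rho/\delta$.

Let $V_{jk}$ be the number of $k'>k$ with $p_{jk}+\dots+p_{j,k'-1}\le\gamma_0$. Hoeffding's inequality gives $EV_{jk}^2\le C\gamma_0^2$. Since the jobs are independent, Chebyshev's inequality gives a constant $C'=C'(G)\ge1$ such that, with high probability,

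$$nm+2\sum_{j,k}V_{jk}\le C'\gamma_0\,nm.\tag{7}$$

Also, with high probability, $\sum p_{jk}\ge(1-\varepsilon)\mu nm$. Assume both events.

Put $J=\lceil2\delta^{-2}\log(3C'\rho)\rceil$ and $A_t=A_0/R^t$. The logarithm of $\gamma_0R^J$ is at most $\rho^2\lambda^6$ times a constant depending on $G$ and $\eta$. We may therefore choose $C_1$ so that $\gamma_0R^J\le1/\varepsilon$. As $1/\varepsilon\le n^{1/4}\le T$, we have $A_J\ge1$, and $A_0,\dots,A_{J-1}$ are admissible.

Take a schedule of length at most $T$. For each $A=A_t$, it defines a partition in which $k_j(a)$ is the number of operations of job $j$ started before time $a\gamma$. The operations of a cell start within an interval of length $\gamma$ and do not overlap, so $X_{ia}\le\gamma+1$. Moreover,

$$\sum_{i,a}(\gamma+1-X_{ia})=mT+mA-\sum p_{jk}\le mA(1+3\varepsilon\gamma)\le4mA.$$

Thus all these partitions are balanced.

For the partition of order $A_t$, consider the relative entropy

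$$I_t=\frac1{nm}\sum_{j,a}g_{ja}\log\frac{g_{ja}}{g}\ \ge 0 .$$

The sum $\sum g_{ja}^2$ counts ordered pairs of operations of one job which start in the same period. For $t=0$ it is at most the left side of (7). Since $\gamma/g=T/m\le3\rho$, Jensen's inequality gives $I_0\le\log(3C'\rho)$.

Hence some $t<J$ has $I_t-I_{t+1}\le\delta^2/2$. In terms of the partition of order $A_t$,

$$I_t-I_{t+1}=\frac1{nm}\sum_{j,a}g_{ja}\log\frac{g_{ja}}{\bar g_{ja}}.$$

Pinsker's inequality now gives (5). Q.E.D.

Next we show that smooth partitions have few approximations. Fix an admissible $A$. Let $e\ge1$ be the largest power of two not exceeding $\delta g$, and put $q_0=-\log_2e$. For integers $q$ with $q_0\le q\le b$, put

$$e_q=2^qe,\qquad s_q=\max(1,2^q).$$

Given $K$, define the partition $K^q$ as follows. At each multiple $a<A$ of $s_q$, round $k_j(a)$ down to a multiple of $e_q$. Keep $k_j(A)=m$. Between these points, interpolate linearly and round down to an integer. Then $K^{q_0}=K$.

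Put $w_q=2^{1-q}$ for $q\ge0$, and $w_q=2+|q|$ for $q<0$.

**LEMMA 2:** If $K$ is smooth, then $\|K-K^q\|\le3\delta2^qnm$. If $\eta$ is small enough, then, as $K$ ranges over the smooth partitions:

a) $K^b$ takes at most $\exp(mA/64)$ values;

b) for $q<b$, the pair $(K^q,K^{q+1})$ takes at most $\exp\{mA(1+C\rho w_q)\}$ values.

**PROOF:** A stretch of periods between consecutive multiples of $s_q$ lies within one group. On this stretch, $k_j$ differs from its chord by at most the sum of $|g_{ja}-\bar g_{ja}|$ over the stretch. By (5), interpolation therefore contributes at most $2^q\delta nm$ to $\|K-K^q\|$ if $q>0$. It contributes nothing if $q\le0$. Rounding contributes at most $2e_qnA\le2\delta2^qnm$. This proves the first assertion.

The partition $K^q$ is determined by the $nA/s_q$ integers $z^q_j(a)=\lfloor k_j(a)/e_q\rfloor$, where $a$ runs over the positive multiples of $s_q$. We use the fact that at most $(C(1+t))^M$ integer vectors of length $M$ have $\ell_1$-norm at most $tM$.

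The successive increments of $z^b$ are nonnegative, and their sum is at most $nm/e_b\le(2/\delta)\,nA/R$. Hence $z^b$ takes at most $\exp\{CmA\rho\log(1/\delta)/R\}$ values. By (3), this is at most $\exp(mA/64)$ for small $\eta$, which gives a).

Now let $q<b$, and sum $|k_j(a)-k_j^{q+1}(a)|$ over all $j$ and all multiples $a$ of $s_q$. Rounding contributes at most $4e_q\,nA/s_q$. Interpolation contributes only if $q\ge0$, and then only at the midpoint of each stretch of length $s_{q+1}$. Its contribution is at most $\delta nm\le2e_q\,nA/s_q$.

Thus $z^q$ lies within $\ell_1$-distance $7nA/s_q$ of an integer vector determined by $z^{q+1}$. Given $z^{q+1}$, it takes at most $\exp(CnA/s_q)$ values. Since $\sum_{q'\ge q}1/s_{q'}\le w_q$, b) follows. Q.E.D.

## 4. THE LOWER BOUND

**LEMMA 3:** If $\eta$ is small enough in terms of $G$, then with high probability no partition of admissible order is both smooth and balanced.

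**PROOF:** Fix an admissible $A$. For $1\le i\le\lfloor m/2\rfloor$, put

$$Y_{ia}(K)=X_{2i-1,a}(K)-X_{2i,a}(K),\qquad \Phi(K)=\sum_{i,a}|Y_{ia}(K)|.$$

By (6), a balanced partition has $\Phi(K)\le4mA$. We shall show that $\Phi(K^b)$ is much larger, and that passing from $K^b$ to $K$ cannot reduce it by much.

*The coarsest approximation.* Call a partition *full* if at most $mA/12$ of its cells contain fewer than $\gamma/2$ operations. This property depends only on the routes.

Let $K$ be smooth and balanced, and let $N_{ia}$ denote the number of operations in a cell. Since $N_{ia}(K)\ge X_{ia}(K)$, we obtain from (6), Lemma 2, (3) and (4) that

$$\sum_{i,a}\bigl(\gamma-N_{ia}(K^b)\bigr)^+\le4mA+3\delta Rnm\le mA\gamma\,\frac{4\eta+6\sqrt\eta}{\mu}.$$

For small $\eta$ this is at most $mA\gamma/24$. Hence $K^b$ is full.

Condition on the routes, and fix a full partition $K'$. The variables $Y_{ia}(K')$ are then independent. For at least $mA/4$ of them, the cell $(2i-1,a)$ contains at least $\gamma/2$ operations. By the Berry–Esseen inequality, each of these satisfies

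$$P\bigl(|Y_{ia}|\le\alpha\sqrt\gamma\bigr)\le C(\alpha+\gamma^{-1/2})\le1/4,$$

for a suitable $\alpha=\alpha(G)>0$ and all small $\eta$. Hoeffding's inequality gives $\Phi(K')\ge\alpha mA\sqrt\gamma/8$, except with probability $\exp(-mA/32)$. By Lemma 2 a), except with probability $\exp(-mA/64)$, every smooth balanced $K$ therefore satisfies

$$\Phi(K^b)\ge\alpha mA\sqrt\gamma/8.\tag{8}$$

*Successive approximations.* We now drop the conditioning. Fix two partitions $K',K''$ and signs $u_{ia}=\pm1$. Let $S$ be the set of operations $(j,k)$ which the two partitions assign to different periods. Then

$$W=\sum_{i,a}u_{ia}\bigl(Y_{ia}(K')-Y_{ia}(K'')\bigr)=\sum_{(j,k)\in S}p_{jk}\,f_{jk}(\pi_j(k)),$$

where the $f_{jk}$ are fixed functions on the machines, bounded by 2 and with sum zero. So $EW=0$.

Reveal the pairs $(\pi_j(k),p_{jk})$, for $(j,k)\in S$, one at a time. The continuations following two possible values of a pair can be coupled by transposing two machines in one route. This changes at most two terms of $W$. The martingale differences are thus bounded by 8, and

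$$P(W>t)\le\exp\{-t^2/(128\|K'-K''\|)\}.$$

Apply this to all choices of signs, of which there are at most $2^{mA}$, and to all pairs in Lemma 2 b). These pairs have $\|K^q-K^{q+1}\|\le9\delta2^qnm$. Using (4), we find that, except with probability $\exp(-mA)$, every smooth $K$ satisfies

$$|\Phi(K^q)-\Phi(K^{q+1})|\le CmA\sqrt\gamma\,\sqrt{\delta2^q(1+\rho w_q)}.$$

Summing over $q_0\le q<b$ gives

$$|\Phi(K)-\Phi(K^b)|\le CmA\sqrt\gamma\,\bigl(\sqrt{\delta R}+(b+1)\sqrt{\delta\rho}\bigr).\tag{9}$$

By (3), the right side of (9) is at most $\alpha mA\sqrt\gamma/16$ for small $\eta$. By (8), a smooth balanced $K$ would then have $\Phi(K)\ge\alpha mA\sqrt\gamma/16$. Since $\gamma\ge\mu/\eta$, this exceeds $4mA$ for small $\eta$, which is a contradiction.

There are $O(\log^2m)$ choices of $A$ and $q$, so the exceptional probabilities add up to $O(e^{-m/64}\log^2m)$. Finally, $m\to\infty$, because $\varepsilon\ge n^{-1/4}$ implies $\rho=O(\sqrt{\log n})$. Q.E.D.

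**PROOF OF THEOREM 1:** Fix $\eta$ by Lemma 3, and then $C_1$ by Lemma 1. With high probability, $v^*>(1+2\varepsilon)\mu n$. By Hoeffding's inequality, with high probability all machine loads and job lengths are at most $\mu n+\sqrt{n\log n}$. Since $\varepsilon n\ge n^{3/4}$, the theorem follows. Q.E.D.

## 5. THE ALGORITHM

We now assume the hypotheses of Theorem 2, and no longer use the notation of sections 3 and 4. The letter $C$ denotes absolute constants independent of $C_2$. Since $L\le N$, taking $C_2$ large forces $N$ to be large.

The algorithm gives each operation a real *priority*, and every machine performs its operations in order of priority, without idle time. This is feasible if consecutive operations of a job have well separated priorities, and if the distribution of work over the priorities is nearly the same on all machines.

First add jobs consisting of a single operation, so that every machine in use has load exactly $L$. There are then at most $2N^2$ operations. The added jobs are deleted from the final schedule.

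Put $\Lambda=\log N$, and let $d\ge0$ be the least integer with $2^d\Lambda\ge r$. Define

$$w=2^{-d-2},\quad s=d+1,\quad Q=40s,\quad \Gamma=6Q2^d,\quad H_\ell=2^\ell(2s+3\ell).$$

For $0\le\ell\le d$ we have $H_\ell\le5s2^\ell=Q2^\ell/8$. If $d\ge1$, then $w>\Lambda/(8r)$ and $s\le2\Lambda$. If $d=0$, then $w=1/4$ and $s=1$. In both cases (2) gives

$$Lw\ge(C_2/32)\max(\Lambda^3,\,s^2\Lambda^2).\tag{10}$$

The next lemma allows one random sign to have prescribed correlations with many others.

**LEMMA 4:** Let $\sigma_1,\dots,\sigma_t$ be independent fair signs, and let $\kappa_1,\dots,\kappa_t$ be real numbers with $\sum\kappa_o^2\le1/3$. Then one can draw a sign $\xi$ with

$$E(\xi\mid\sigma_1,\dots,\sigma_t)=\tfrac12\,\mathrm{Im}\prod_o\bigl(1+2\sqrt{-1}\,\kappa_o\sigma_o\bigr).\tag{11}$$

For each $o$, the sign $\sigma_o\xi$ has mean $\kappa_o$ and is independent of $\sigma_o$.

**PROOF:** The right side of (11) has absolute value at most $\frac12\exp(2\sum\kappa_o^2)<1$. Expanding the product gives $E\xi=0$ and $E\sigma_o\xi=\kappa_o$. Hence $P(\sigma_o=u,\ \xi=u')=(1+\kappa_ouu')/4$ for all $u,u'=\pm1$. Q.E.D.

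**Phase I.** For each job, draw as many independent uniform numbers in $[0,1)$ as it has operations. Attach them to the operations as *labels*, in increasing order along the route. Since the routes are uniform, the labels of all operations are independent and uniform.

Divide $[0,1)$ into consecutive dyadic intervals of lengths

$$w;\qquad w,\,2w,\,\dots,\,2^dw;\qquad 2^dw,\,\dots,\,2w,\,w;\qquad w.$$

For each job, the operations with labels in one interval form a *block*, which may be empty. The first and last blocks are the *end blocks*. The others are the *left roots* of levels $0,\dots,d$ and the *right roots* of levels $d,\dots,0$.

A block of level $\ell$ has a label interval of length $2^\ell w$. It will have a *position* $x\in2^\ell\mathbb Z$, and it *occupies* $[x,x+H_\ell)$.

Independently for each job, draw $\theta$ uniformly from $\{Q,\dots,4Q\}$ and put $\theta'=5Q-\theta$. Place the left root of level $k$ at $\theta2^k$, and the right root of level $k$ at $\Gamma-\theta'2^k$. We have $H_k\le Q2^k/8$ and $\Gamma-\theta'2^d=(\theta+Q)2^d$. So the roots of a job occupy disjoint intervals, in route order.

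**Phase II.** For $\ell=d,d-1,\dots,1$, split every block of level $\ell$ into two blocks of level $\ell-1$, by halving its label interval. Let $\sigma_o=-1$ or $+1$ according as operation $o$ falls in the first or the second half.

The block draws a sign $\xi$, as specified below, and an independent fair $\zeta\in\{0,1\}$. If its position is $x$, its half with sign $\sigma$ is placed at

$$x+(1+\sigma\xi)2^{\ell-1}+(1+\sigma)H_\ell/4+\zeta2^{\ell-1}.\tag{12}$$

Since $H_\ell/2=H_{\ell-1}+3\cdot2^{\ell-1}$, each new block stays within its own half of the interval occupied by the old one. Disjointness and route order are thus preserved.

To specify $\xi$, let $y_\ell(o)$ be the position of the block of level $\ell$ containing $o$. If $o$ lies in an end block or in a root of level less than $\ell$, put $y_\ell(o)=-\infty$ on the left and $y_\ell(o)=+\infty$ on the right.

The *reference process* is the same construction with all signs $\xi$ fair and independent of everything else. In it, $y_\ell(o)$ has the same law for every $o$. Write $F_\ell(x)=P(y_\ell\le x)$ and $f_\ell(x)=P(y_\ell=x)$ for this law.

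For each machine define, in the actual process,

$$\nu_\ell(x)=\sum_op_o\,1\{y_\ell(o)=x\},\qquad D_\ell(x)=\sum_op_o\,1\{y_\ell(o)\le x\}-LF_\ell(x).$$

Here $o$ runs over the operations of that machine, and $p_o$ is the processing time. Put $h=2^\ell$. An operation of this machine with $y_\ell(o)=x$ receives the number

$$\kappa_o=\kappa(x)=\begin{cases}\dfrac{D_\ell(x)+D_\ell(x-h)}{\nu_\ell(x)}&\text{if }\ 2Qh\le x\le\Gamma-2Qh,\\[6pt]0&\text{otherwise.}\end{cases}\tag{13}$$

Each block draws $\xi$ by (11), using the numbers $\kappa_o$ and the signs $\sigma_o$ of its own operations. If $\sum\kappa_o^2>1/3$ in some block, the algorithm stops and fails.

**Phase III.** Give each block of level 0 with position $x$ the interval $[x,x+s)$. Give the left end block the interval $[0,\theta-s)$, and the right end block the interval $[\Gamma-\theta'+2s,\Gamma)$.

Suppose a block has $t$ operations and interval $[a,a')$. Draw $V$ uniformly from $(0,1)$, and give the $k$th operation of the block the priority

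$$y(o)=a+(a'-a)(k-V)/t.$$

Each machine performs its operations in increasing order of priority, starting at time 0 and without idle time.

## 6. FEASIBILITY OF THE SCHEDULE

Write $\Delta(x)=\min(x,\Gamma-x)$. A block stays within the interval occupied by its root. Hence every finite value of $y_\ell$ satisfies

$$\Delta(y_\ell)\ge\tfrac78Q2^\ell.\tag{14}$$

**LEMMA 5:** Put $a_\ell=2^\ell w/(3Q+1)$. For $x\in2^\ell\mathbb Z$ we have $f_\ell(x)\le6a_\ell$. If also $\Delta(x)\ge2Q2^\ell$, then $f_\ell(x)\ge a_\ell$.

**PROOF:** An operation lies in the left root of level $k\ge\ell$ with probability $2^kw$. Condition on this event in the reference process. The root position $\theta2^k$, plus the terms of (12) containing $\zeta$, is uniform on the $(3Q+1)2^{k-\ell}$ multiples of $2^\ell$ in $[Q2^k,(4Q+1)2^k)$. The other terms of (12) add an independent multiple of $2^\ell$ in $[0,Q2^k/8]$.

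This root therefore contributes at most $a_\ell$ to $f_\ell(x)$. It contributes exactly $a_\ell$ if $x\in[2Q2^k,4Q2^k]$, and nothing unless $x\in[Q2^k,5Q2^k]$.

Likewise, the right root of level $k$ contributes at most $a_\ell$. It contributes exactly $a_\ell$ if $\Gamma-x\in[Q2^k,3Q2^k]$, and nothing unless $\Gamma-x\in[\frac78Q2^k,4Q2^k]$.

At most three roots on each side contribute at any $x$. For $k=\ell,\dots,d$, the ranges of exact contribution cover $[2Q2^\ell,\Gamma-2Q2^\ell]$. Q.E.D.

Put $e_\ell=20\sqrt{2^\ell Lw\Lambda}$.

**LEMMA 6:** If $C_2$ is large enough, the following hold with probability at least $1-N^{-2}$:

a) no dyadic interval of length $w$ contains more than $20\Lambda$ labels of one job;

b) the algorithm does not fail in Phase II;

c) $|D_\ell(x)|\le36e_\ell$ for all machines, all $0\le\ell\le d$ and all real $x$.

**PROOF:** Each count in a) is binomial with mean at most $rw\le\Lambda/4$. It exceeds $20\Lambda$ with probability at most $(e/80)^{20\Lambda}\le N^{-10}$.

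We shall repeatedly use the following consequence of Bernstein's inequality and (10).

(B) A sum of independent centered variables, each bounded by 2 and with total variance at most $4\cdot2^\ell Lw$, exceeds $e_\ell$ in absolute value with probability at most $N^{-10}$.

*Errors fixed in Phase I.* The operations of one machine belong to different jobs, so their roots and root positions are independent. Hence (B) bounds each of the following quantities by $e_\ell$.

i) The value $D_\ell(x)$, when $\ell=d$.

ii) The value $D_\ell(x)$, when $\Delta(x)<\frac78Q2^\ell$. By (14) this is, up to sign, the centered amount of work at $-\infty$ or at $+\infty$. An operation lies there with probability $2^\ell w$.

iii) The change $U_\ell(x)$ in the discrepancy caused by moving the two roots of level $\ell$ from $\pm\infty$ to their positions, in both the actual and the reference process. An operation is affected with probability at most $2^{\ell+1}w$.

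*One step of Phase II.* Condition on the history up to the splitting of level $\ell\ge1$. All earlier choices used the labels only through the blocks containing them. The labels are therefore still independent and uniform in their current intervals. In particular, the $\sigma_o$ are independent fair signs.

Suppose that c) holds at level $\ell$, and that each block of level $\ell$ has at most $20\Lambda2^\ell$ operations, as a) implies. At a position $x$ in the first case of (13), Lemma 5 and (10) give

$$\nu_\ell(x)\ge La_\ell-72e_\ell\ge La_\ell/2.$$

Hence $\kappa_o^2\le Cs^2\Lambda/(2^\ell Lw)$. In every block, then,

$$\sum\kappa_o^2\le Cs^2\Lambda^2/(Lw)\le1/3,$$

and the step does not fail.

By Lemma 4, the move (12) of a single operation consists of two independent parts. The first equals $h=2^\ell$ with probability $(1+\kappa_o)/2$, and 0 otherwise. The second is

$$Z=(1+\sigma)H_\ell/4+\zeta h/2,$$

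which has the same law for every operation, and the same law as in the reference process.

For $x\in h\mathbb Z$ we have $\nu_\ell(x)-Lf_\ell(x)=D_\ell(x)-D_\ell(x-h)$. So the expected discrepancy at $x$ after the first part of the move is

$$\tilde D(x)=D_\ell(x)-\frac{1+\kappa(x)}2\,\nu_\ell(x)+\frac{Lf_\ell(x)}2=\frac{D_\ell(x)+D_\ell(x-h)-\kappa(x)\nu_\ell(x)}2 .$$

By (13), this vanishes if $\Delta(x)\ge2Qh$. Elsewhere it is the average of two neighboring values of $D_\ell$. Extend $\tilde D$ to real $x$ as a right-continuous step function. Then

$$D_{\ell-1}(x)=E_Z\,\tilde D(x-Z)+M_\ell(x)+U_{\ell-1}(x),\tag{15}$$

where $M_\ell(x)$ is the deviation of the outcome of the moves from its conditional mean.

The operations of one machine move independently, since they belong to different jobs. Only those with $y_\ell(o)\in(x-H_\ell,x]$ contribute to $M_\ell(x)$. By Lemma 5, their total time is at most $30sLa_\ell+72e_\ell\le2^\ell Lw$. So (B) gives $|M_\ell(x)|\le e_\ell$, except with conditional probability $N^{-10}$.

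Suppose that this bound and iii) hold. Since $Z+2h\le5sh=Qh/8$, equation (15) yields

$$|D_{\ell-1}(x)|\le2e_\ell\qquad\text{if }\ \Delta(x)\ge3Q2^\ell,\tag{16}$$

$$|D_{\ell-1}(x)|\le2e_\ell+\sup\{|D_\ell(x')|:\ |x'-x|\le Q2^\ell/8\}\qquad\text{for all }x.\tag{17}$$

*The induction.* At level $d$, c) follows from i). Let $\ell<d$, and suppose that (16) and (17) hold for the steps $\ell+1,\dots,d$.

If $\Delta(x)\ge6Q2^\ell$, then (16) gives $|D_\ell(x)|\le2e_{\ell+1}$. Otherwise apply (17) four times, stopping earlier if level $d$ is reached. At level $d$ we can use i). After four applications, the points $x'$ reached have

$$\Delta(x')<10Q2^\ell<\tfrac78Q2^{\ell+4},$$

and we can use ii). In either case $|D_\ell(x)|\le9e_{\ell+4}=36e_\ell$. This proves c) at level $\ell$, and the next step can be taken.

All functions considered have jumps only at integers in $[0,\Gamma]$, and $\Gamma\le N^2$. We have thus used $O(N^4)$ bounds. Each has probability at most $N^{-10}$ of being the first to fail. Q.E.D.

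**PROOF OF THEOREM 2:** Given the history before Phase III, the order of the operations within each block is uniform. Hence each priority $y(o)$ is uniform on the interval of its block, and the priorities on one machine are independent.

Let $F$ be the distribution function of a priority in the reference process. We claim that it has density at least $w/(16Q)$ on $(0,\Gamma)$. On $[3Q,\Gamma-3Q]$, the density is at least $a_0$, by Lemma 5. The interval of the left end block has length at most $4Q$, and it contains $(0,3Q)$ with probability at least $1/4$. The right end block covers $(\Gamma-3Q,\Gamma)$ in the same way. This proves the claim.

For each machine put

$$D(y)=\sum_op_o\,1\{y(o)\le y\}-LF(y).$$

As in (15), $D(y)$ is a sum of three terms:

- the average of $D_0$ over $(y-s,y]$;
- a conditionally centered sum involving only operations with $y_0(o)\in(y-s,y]$;
- the change caused by moving the end blocks from $\pm\infty$ to their priorities.

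Lemma 6 bounds the first term by $36e_0$. Statement (B) bounds the second by $e_0$, as for $M_\ell$. It bounds the third by $e_0$, as for $U_\ell$, since the end blocks are unaffected by Phase II.

Apply these bounds at the at most $N+1$ points of $[0,\Gamma]$ where $LF(y)$ is an integer, and use monotonicity elsewhere. We find that, with probability at least $1-1/N$, the conclusions of Lemma 6 hold and

$$|D(y)|\le38e_0+1\qquad\text{for all machines and all }y.\tag{18}$$

Ties have probability zero, so operation $o$ is completed at time $LF(y(o))+D(y(o))$. Let $o'$ be the next operation of the same job. The intervals used in Phase III have length at least $s$, and those of one job lie in route order with gaps of at least $s$. By Lemma 6 a),

$$y(o')-y(o)\ge s/(20\Lambda).$$

By (18) and the density bound, the start time of $o'$ minus the completion time of $o$ is at least

$$L\cdot\frac w{16Q}\cdot\frac s{20\Lambda}-76e_0-3=\frac{Lw}{12800\,\Lambda}-1520\sqrt{Lw\Lambda}-3 .$$

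By (10), this is positive when $C_2$ is large. All precedence constraints are therefore satisfied, and every machine finishes at time $L$. Since $v^*\ge L$, the schedule is optimal.

It remains to count arithmetic operations. Let $N'\le2N^2$ be the number of operations after the loads have been equalized. Each machine has at least $L$ operations, and $\Gamma=O(r)=O(L)$. Each of the $d=O(\log N)$ steps of Phase II, including the update of $F_\ell$, therefore takes $O(N')$ arithmetic operations. Sorting takes $O(N'\log N)$. If every job visits every machine, then $L$ is at most the number of jobs, and $N'\le2N$. Q.E.D.

The results are asymptotic, and no attempt has been made to obtain constants of practical size. They place the ratio of jobs to machines at which the machine-load bound becomes exact between $(\log n)^{1/2-o(1)}$ and $O((\log n)^3)$. The exact power of the logarithm remains open.
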